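# On the price of an unknown error law in nonparametric regression for a functional regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a $b$-Hölder regression function when the regressor has a known law on a semi-metric space, with small ball probabilities of order $h^D$. The errors are i.i.d. and independent of the regressor, and only a bound on one moment of order $p>0$ is known. We ask whether one estimator can match, for every such error law, the minimax error of an oracle who knows that law. Accuracy is measured in probability, on differences of regression values, and the oracle's sample may be shorter by a power of $\log n$. On the dyadic design this is possible if and only if $\alpha=D/b$ satisfies $\alpha^2-\alpha-2\ge 2\max(1,\alpha/p)$. For $p\ge 3$, say, the condition is $\alpha\ge(1+\sqrt{17})/2$. When it holds, the same error bound is attained on every design of order $D$. No density, symmetry or shape is assumed for the errors. The estimators are not computationally efficient.

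## 1 Introduction

Robust regression is used because the law of the errors is not known. Following Huber (1964) and Collomb and Härdle (1986), Azzedine, Laksaci and Ould-Saïd (2008) studied a kernel M-estimator for a functional regressor. They obtained the rate $h^b+\sqrt{\log n/(n\phi_x(h))}$, where $\phi_x(h)$ is the small ball probability. When $\phi_x(h)\asymp h^D$, this gives $n^{-b/(2b+D)}$ up to a logarithm. Their simulation mixes uniform errors with exact responses, and for either kind of error a statistician who knew the law could do polynomially better. Can one estimator obtain all such gains without being told the law?

For a symmetric location model with finite Fisher information, Stone (1975) showed that ignorance of the law costs nothing asymptotically. Finite-sample and irregular versions are due to Gupta *et al.* (2023), Kao *et al.* (2024) and Compton and Valiant (2025); see Compton and Schramm (2026) for linear regression. Compton and Valiant prove that adaptation already fails among symmetric unimodal laws. In nonparametric regression, Chichignoud and Lederer (2014) and Young *et al.* (2026) adapt the score to the errors at the classical rate. Jirak *et al.* (2014) adapt to the sharpness of one-sided errors. Baraud *et al.* (2017) and Baraud and Birgé (2018) give Hellinger-type risk bounds when the error density is close to a given family.

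Here the benchmark is the minimax error itself, computed separately for each error law, and every law with a bounded moment is allowed. We find the exact dimension at which this benchmark becomes attainable on the dyadic design, and we transfer the upper bound to all designs with the same small ball order. To our knowledge, neither the possibility of such adaptation nor the threshold was known.

The proof uses no formula for the oracle's rate. Its main step is a commutation argument: if a wrong error law explains the data in two cells with different offsets, then the oracle cannot detect the difference of these offsets either. The threshold comes from pairs of unusually close regressors, which reveal very fine features of the error law.

Several tools are borrowed. We test between convex hulls as in Le Cam (1986) and Birgé (1983), and select candidates as in Yatracos (1985). Rough random regression functions and close pairs play a similar role in variance estimation (Wang *et al.*, 2008; Shen *et al.*, 2020). Nets built by moment matching appear in Ghosal and van der Vaart (2001), and random sign perturbations in Paninski (2008).

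Section 2 describes the model. Section 3 gives the hypotheses and results, which are discussed in Section 4. Section 5 studies the example that makes the threshold sharp. The remaining proofs are in the Appendix.

## 2 The model

Let $(\mathcal F,d)$ be a separable semi-metric space: $d$ is symmetric and satisfies the triangle inequality. We observe $n$ independent copies of

$$Y=r(X)+\varepsilon ,$$

where $X$ has law $\mu$ and $\varepsilon$ is independent of $X$ with law $P$. We call $(\mathcal F,d,\mu)$ the *design* and write $\phi_x(h)=\mu(B(x,h))$, with closed balls.

Since $P$ is not centred, only differences of $r$ are identifiable. For a fixed score $\psi$, the robust regression $\theta_x$ defined by $\mathbb E(\psi(Y-\theta_x)\mid X=x)=0$ satisfies $\theta_x-\theta_{x'}=r(x)-r(x')$ whenever it exists and is unique. We therefore measure the error of an estimator by

$$e(\widehat r)=\big|(\widehat r-r)(X)-(\widehat r-r)(X')\big|,$$

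where $X,X'$ are new independent regressors. Estimators may be randomized.

The *dyadic design* is $[0,1)$ with Lebesgue measure and $d=\rho^{1/D}$, where $\rho(s,s')$ is the length of the smallest dyadic interval containing $s\ne s'$. Equivalently, $X$ is a random binary trajectory, and the distance is determined by the first time of disagreement.

## 3 Main results

Fix $b,D,p>0$. We use the following assumptions.

**(H1)** $\mathcal F$ has diameter at most $1$, and $c_1h^D\le\phi_x(h)\le c_2h^D$ for all $x\in\mathcal F$ and $0<h\le1$, with $c_1>0$.

**(H2)** $r$ belongs to $\mathcal H=\{f:\ |f|\le1,\ |f(x)-f(x')|\le d(x,x')^b\}$.

**(H3)** $P$ belongs to $\mathcal P_p=\{P:\int|y|^p\,dP\le1\}$.

Let $R_n(P)$ be the infimum of the $\delta$ for which, on the dyadic design, some estimator *depending on $P$* satisfies $\sup_{r\in\mathcal H}\mathbb P(e(\widehat r)>\delta)\le1/4$. The dyadic design satisfies (H1). So no bound valid for all designs satisfying (H1) can be smaller than $R_n(P)$, even if $P$ is known.

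Put $\alpha=D/b$, $\beta=1/\alpha$, $q=\min(\alpha,p)$ and

$$\alpha_c(p)=\max\Big\{\frac{1+\sqrt{17}}2,\ \ \frac12+\frac1p+\sqrt{\Big(\frac12+\frac1p\Big)^2+2}\ \Big\}.$$

Then $\alpha\ge\alpha_c(p)$ is equivalent to

$$\alpha^2-\alpha-2\ge 2\alpha/q. \tag{1}$$

Throughout, $c$ and $C$ are positive generic constants depending only on $b,D,p,c_1,c_2$, and $n$ is large in terms of these quantities.

**Theorem 1** *Assume (H1) and $\alpha\ge\alpha_c(p)$, and put $n_0=\lfloor n/(\log n)^{7+3/q}\rfloor$. There is an estimator, depending only on the design, $b$ and $p$, such that under (H2) and (H3)*

$$\mathbb P\big(e(\widehat r)>32\,R_{n_0}(P)\big)\le C/\log n .$$

**Theorem 2** *Assume $\alpha<\alpha_c(p)$, take the dyadic design, and put $\delta_n=n^{-b/(2b+D)}$. There are $\eta>0$ and finite families $\mathcal E_n\subset\mathcal P_p$ such that*

$$\max_{P\in\mathcal E_n}R_{\lfloor n^{1-\eta}\rfloor}(P)\le2n^{-\eta}\delta_n,$$

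*whereas every estimator based on $n$ observations satisfies*

$$\max_{P\in\mathcal E_n}\ \sup_{r\in\mathcal H}\mathbb P\big(e(\widehat r)\ge c\,\delta_n\big)\ge2/5 .$$

Thus, on the dyadic design, the conclusion of Theorem 1 holds if and only if $\alpha\ge\alpha_c(p)$.

A particular design may be easier than the dyadic one. In somewhat higher dimension we can match its own oracle. Put $\|f\|_*=\inf_a\int|f-a|\,d\mu$. Define $R^\mu_n(P)$ like $R_n(P)$, but on the given design, with the loss $\|\widehat r-r\|_*$ and the class $2\mathcal H$.

**Theorem 3** *Assume (H1), $b\le1$ and $\alpha>3+2/q$. There are $\eta>0$ and an estimator, depending only on the design, $b$ and $p$, such that, uniformly under (H2) and (H3),*

$$\mathbb P\Big(\|\widehat r-r\|_*\le C R^\mu_{\lfloor n/2\rfloor}(P)+Cn^{-b/D-\eta}\Big)\ge\frac34-o(1).$$

**Proof of Theorem 1.** Put $N=2n_0$ and $\gamma=(\log n)^{-2}$. A *scale* is a number $v=2^{-l}$, with which we associate

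$$k=Nv,\qquad w=v^\beta/100 .$$

Let $v_-$ be the scale with $1/20<k\le1/10$. Let $v_+$ be the smallest scale with $kw^2\ge C_1$, where $C_1$ is fixed in the proof of Lemma 3.1. Let $\mathcal V$ be the set of scales in $[v_-,v_+]$. Then $|\mathcal V|\le C\log n$ and $v_+\le CN^{-\alpha/(\alpha+2)}$.

Fix $v\in\mathcal V$. Let $\mathcal U(w)$ be the set of functions on $[0,1)$ with $|u|\le w$ and $|u(s)-u(s')|\le w\rho(s,s')^\beta$. For a random function $V$, let $L(P,V)$ be the law of the point set $\{(T_i,V(T_i)+\varepsilon_i)\}$. Here $\{T_i\}$ is a Poisson process of intensity $k$ on $[0,1)$, the $\varepsilon_i$ have law $P$, and all ingredients are independent. Adding an independent random function $W$ to the responses is a Markov kernel. Hence, for the total variation distance,

$$\mathrm{TV}\big(L(P,V+W),L(Q,V'+W)\big)\le \mathrm{TV}\big(L(P,V),L(Q,V')\big). \tag{2}$$

We say that $t\in\mathbb R$ is *invisible* at scale $v$ if there are random $V,V'\in\mathcal U(3w)$ with

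$$\mathrm{TV}\big(L(P,t+V),L(P,V')\big)\le1/5 .$$

Fix a $C^\infty$ density $\kappa$ supported in $[-1,1]$, and put $\kappa_s=s^{-1}\kappa(\cdot/s)$. Let the $U_I$, indexed by the dyadic intervals $I\subset[0,1)$, be independent with density $\kappa$. Define

$$G=\tfrac12(1-2^{-\beta})\,w\sum_I|I|^\beta U_I\mathbb 1_I\ \in\ \mathcal U(w).$$

The proof rests on the following lemmas.

**Lemma 3.1** *(i) If some $t$ with $10w\le|t|\le40w$ is invisible at a scale $v\in\mathcal V$, then $R_{n_0}(P)\ge w$. This always happens at $v_-$.*

*(ii) At the scale $v_+$, no $t$ with $|t|\ge10w$ is invisible.*

**Lemma 3.2** *Let $v\in\mathcal V$ and $\ell=\lceil(\log n)^{11/2+3/q}\rceil$. There are a partition $F_1,\dots,F_m$ of $\mathcal F$ and points $z_j\in F_j$, with $m\asymp v^{-1}\log n$ and $\mu(F_j)\le C/m$, having the following properties.*

*(i) For $f\in\mathcal H$, the number $\vartheta_j(f)=\frac w2\lfloor 2f(z_j)/w\rfloor$ satisfies $|f-\vartheta_j(f)|\le w$ on $F_j$.*

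*(ii) From a sample of Poisson$(n/2)$ size one can produce, without knowing $r$ or $P$, independent point sets $Z_{ji}$ for $j\le m$ and $i\le\ell$. The law of $Z_{ji}$ is within $1/n$ of $L(P,\vartheta_j(r)+V_j+G)$, for some random $V_j\in\mathcal U(w)$ independent of $G$.*

**Lemma 3.3** *For $1/n\le\Delta\le1$, the set $\mathcal P_p$ can be divided into at most $\exp(C\Delta^{-1}\log^2n)$ classes with the following property. If $P,Q$ are in the same class, and $S>0$ is random with $\mathbb P(S<s)\le(s/\sigma)^\alpha$ for all $s>0$, then*

$$\mathbb E\,\mathrm{TV}(P*\kappa_S,Q*\kappa_S)\le C(\Delta/\sigma)^q+Cn^{-2}.$$

**Corollary 3.4** *Under (1), for each $v\in\mathcal V$ there is $\mathcal Q\subset\mathcal P_p$ with $\log|\mathcal Q|\le Cv^{-1}(\log n)^{2+3/q}$ such that every $P\in\mathcal P_p$ has some $Q_0\in\mathcal Q$ with $\mathrm{TV}(L(P,G),L(Q_0,G))\le\gamma/2$.*

*The estimator.* A Poisson$(n/2)$ variable exceeds $n$ with probability at most $e^{-cn}$, so we may use Lemma 3.2 at every scale. A *candidate* at scale $v$ is $a=(Q,\vartheta_1,\dots,\vartheta_m)$, with $Q\in\mathcal Q$ and $\vartheta_j\in\frac w2\mathbb Z\cap[-2,2]$. There are at most $\exp(Cm(\log n)^{1+3/q})$ candidates.

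Let $\mathcal M_j(a)$ be the convex hull of $\{L(Q,\vartheta_j+u+G):u\in\mathcal U(w)\}$. Let $\mathrm{dist}_j(a,a')$ be the infimum of the total variation distances between elements of $\mathcal M_j(a)$ and $\mathcal M_j(a')$. These families are dominated, because $G$ gives the responses a joint density conditionally on the $T_i$. By the minimax theorem for tests between dominated convex families (Kraft, 1955; Le Cam, 1986), there is a $[0,1]$-valued $\varphi_j=\varphi_{j,a,a'}$ with

$$\inf_{M\in\mathcal M_j(a')}\int\varphi_j\,dM-\sup_{M\in\mathcal M_j(a)}\int\varphi_j\,dM=\mathrm{dist}_j(a,a').$$

Put

$$\Sigma(a,a')=\frac1{m\ell}\sum_{j,i}\Big(\varphi_j(Z_{ji})-\sup_{M\in\mathcal M_j(a)}\int\varphi_j\,dM\Big).$$

We *accept* $a$ if $\Sigma(a,a')\le2\gamma$ for all $a'$. We take for $\widehat r$ any $f\in\mathcal H$ such that, at every scale of $\mathcal V$, some candidate $(Q,\vartheta_1(f),\dots,\vartheta_m(f))$ is accepted. If there is none, we take $\widehat r=0$. Only finitely many arrays $(\vartheta_j(f))$ occur, so the choice can be made measurable.

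*Accepted candidates fit most cells.* Let $a_0=(Q_0,\vartheta_1(r),\dots,\vartheta_m(r))$. By Lemma 3.2, Corollary 3.4 and (2),

$$\mathbb E\,\Sigma(a_0,a')\le\gamma,\qquad \mathbb E\,\Sigma(a,a_0)\ge\frac1m\sum_j\mathrm{dist}_j(a,a_0)-\gamma .$$

By Hoeffding's inequality, each $\Sigma(a,a')$ deviates from its mean by more than $\gamma$ with probability at most $2\exp(-2m(\log n)^{3/2+3/q})$. So with probability at least $1-1/n$ there is no such deviation, for any pair at any scale.

On this event $a_0$ is accepted at every scale, so an admissible $f$ exists. Moreover, the accepted candidate $a=(Q,\vartheta(\widehat r))$ satisfies $m^{-1}\sum_j\mathrm{dist}_j(a,a_0)\le4\gamma$. Call $F_j$ *good* if $\mathrm{dist}_j(a,a_0)\le1/20$. The other cells have total mass at most $C\gamma$. Hence, with probability at least $1-C/\log n$, both $X$ and $X'$ lie in good cells at every scale.

*Commutation.* Let $F_j,F_{j'}$ be good, and put $t_j=\vartheta_j(r)-\vartheta_j(\widehat r)$. There are random $A_j,B_j\in\mathcal U(w)$ with

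$$\mathrm{TV}\big(L(Q,A_j+G),\,L(Q_0,t_j+B_j+G)\big)\le1/15,$$

and likewise for $j'$. Add an independent copy of $A_{j'}$ in the inequality for $j$, and an independent copy of $A_j$ in the inequality for $j'$. The two laws involving $Q$ then coincide. By (2) and the triangle inequality,

$$\mathrm{TV}\big(L(Q_0,t_j+B_j+A_{j'}+G),\,L(Q_0,t_{j'}+B_{j'}+A_j+G)\big)\le2/15 .$$

Replacing $Q_0$ by $P$ on both sides costs at most $\gamma$. Therefore $t_j-t_{j'}$ is invisible at scale $v$.

*Conclusion.* Suppose that $X$ and $X'$ lie in good cells at every scale, and write $e=e(\widehat r)$. By Lemma 3.2(i), at every scale there is an invisible $t$ with $\big||t|-e\big|\le4w$. Lemma 3.1(ii) gives $e<16w$ at $v_+$.

If $e<16w$ at $v_-$, then $e\le16R_{n_0}(P)$ by Lemma 3.1(i). Otherwise take the largest scale in $\mathcal V$ with $16w\le e$. Since $2^\beta\le2$, we have $e<32w$ there, so $12w\le|t|\le36w$. Lemma 3.1(i) gives $e\le32R_{n_0}(P)$. ∎

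## 4 Comments

1. *Remarks on the functional variable.* Hypothesis (H1) is a uniform version of the fractal-type condition of Ferraty and Vieu (2006). It covers bi-Lipschitz families of curves indexed by a $D$-dimensional cube, with a parameter density bounded above and below. It excludes Gaussian processes of infinite rank under a norm. The design is known to both the estimator and the oracle.

2. *Remarks on the error law.* The law may be discrete, singular or multimodal, and it may change with $n$. For uniform errors, the local maximum gives $R_n(P)=O(n^{-b/(b+D)})$. For a fixed law with an atom of mass above $1/2$, the local median gives $R_n(P)=O(n^{-b/D})$. Under (1), the single estimator of Theorem 1 attains both rates up to logarithms. It likewise inherits the guarantee of any other procedure tailored to $P$ on the dyadic design.

3. *Remarks on robustness.* Any positive moment suffices in high enough dimension. The tails affect the threshold only when $p<(1+\sqrt{17})/2\approx2.56$. For instance, $\alpha_c(2)=1+\sqrt3$ and $\alpha_c(1)=(3+\sqrt{17})/2$, while $\alpha_c(p)\sim2/p$ as $p\to0$. For Lipschitz functions, $p=2$ and integer $D$, condition (1) is $D\ge3$.

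4. *Remarks on the convergence rate.* The remainder in Theorem 3 is of smaller order than $n^{-b/D}$, the rate for noiseless responses. That theorem applies to ordinary Lipschitz regression on a Euclidean cube when $D\ge4$ and $p>2$. We do not know the exact threshold for the cube measured against its own oracle: Theorem 2 is proved for the dyadic design only. The estimators of Theorems 1 and 3 use exhaustive search.

## 5 Study of an example

This section proves Theorem 2. The error law has a lattice part and a part carrying a fine pattern of signs. The oracle reads the pattern through close pairs, but there are too few close pairs to learn it.

*Parameters.* Write $\delta=\delta_n=n^{-1/(\alpha+2)}$, $m=\delta^{-\alpha}=n\delta^2$ and $\lambda=\delta n^{-\eta}$. If $\alpha^2-\alpha-4<0$, put $K=1$. Otherwise $\alpha^2-\alpha-2<2\alpha/p$, and we put $K^p=\delta^{-2}n^{-(\alpha+3)\eta}$. Define $\omega$ by

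$$n^2K^{-p}\omega^{-\alpha}=m\,n^{(\alpha+3)\eta}. \tag{3}$$

In the second case $\omega^\alpha=n$. At $\eta=0$, the exponent of $n$ in $\omega K/m$ is, in the two cases,

$$\frac{\alpha+4-\alpha^2}{\alpha(\alpha+2)}>0\qquad\text{and}\qquad\frac{\alpha+2+2\alpha/p-\alpha^2}{\alpha(\alpha+2)}>0 .$$

So we can fix $\eta\in(0,1)$ small enough that

$$K\ge1,\qquad\omega^\alpha\ge n,\qquad\lambda\omega\ge n^\eta,\qquad\omega K\ge m\,n^{(4\alpha+7)\eta}. \tag{4}$$

*The laws.* Let $g$ be a smooth density supported in $[-1,1]$, equal to a positive constant on $[-1/2,1/2]$, with $\sqrt g$ Lipschitz. Let $\Lambda$ be the law on $\lambda\mathbb Z$ with weights proportional to $g(2y)$. Fix an integer $M>1/\eta$. Let $\chi\ne0$ be smooth and supported in $(0,1)$, with $|\chi|\le1$ and with vanishing moments of orders $0,\dots,M-1$.

A *bin* is an interval $[j/\omega,(j+1)/\omega)$ contained in $[4.5K,5.5K]$. For signs $\xi_j$ indexed by the bins, put $\xi(y)=\sum_j\xi_j\chi(\omega y-j)$ and

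$$g_\xi(y)=K^{-1}\big(g(y/K-5)+g(0)\xi(y)\big),\qquad P_\xi=(1-\pi)\Lambda+\pi\,g_\xi(y)\,dy,$$

where $\pi=(1-2^{-p})(6K)^{-p}$. Then $P_\xi\in\mathcal P_p$. Let $P_0$ be the law obtained with $\xi\equiv0$.

Let $\mathcal E_n$ consist of the $P_\xi$ with $|\sum_j\xi_j\xi_{j+i}|\le(\omega K)^{3/4}$ for all $i\neq0$. For independent fair signs and fixed $i\neq 0$, the products $\xi_j\xi_{j+i}$ are independent fair signs. So Hoeffding's inequality gives $P_\xi\in\mathcal E_n$ with probability $1-o(1)$.

*Step 1: the oracle succeeds.* Let $P_\xi\in\mathcal E_n$ and $\Gamma(z)=\int\xi(y+z)g_\xi(y)\,dy$. Since $\int\chi=0$, the term $g(y/K-5)$ contributes $O(1/(\omega K))$ to $\Gamma$. The other term tends to $g(0)\int\chi^2$ at $z=0$. For $|z|\ge2/\omega$ it involves at most two sums $\sum_j\xi_j\xi_{j+i}$, both with $i\ne0$, and is $O((\omega K)^{-1/4})$. As $\Gamma$ is $C\omega$-Lipschitz, there is $c_0\in(0,1)$ with

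$$\inf_{|z|\le c_0/\omega}\Gamma(z)\ge c_0,\qquad \sup_{|z|\ge2/\omega}|\Gamma(z)|=o(1). \tag{5}$$

Let $v_0$ and $v_1$ be the largest dyadic lengths with $v_0^\beta\le\lambda/8$ and $v_1^\beta\le c_0/\omega$. The oracle has $n_1=\lfloor n^{1-\eta}\rfloor$ observations and uses a Poisson$(n_1/2)$ number of them. Each response reveals the component of its error, since $Y\le3/2$ for the lattice part and $Y\ge3$ for the other.

In each dyadic interval of length $v_1$ containing both types, take the first lattice observation $i'$ and the first non-lattice observation $i$. We have $n_1v_1\le1$. So, by (3), the number of pairs in a dyadic interval of length $v_0$ is binomial with mean of order $n_1^2\pi v_1v_0\asymp n^\eta$.

Let $[y]=\lfloor y+1/2\rfloor$. For a trial value $\vartheta$, compute

$$E_\vartheta=Y_i-Y_{i'}+\lambda\Big[\frac{Y_{i'}-\vartheta}\lambda\Big]=\varepsilon_i+r(X_i)-r(X_{i'})+\lambda\Big[\frac{r(X_{i'})-\vartheta}\lambda\Big].$$

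On each dyadic interval of length $v_0$, estimate $r$ by a value $\vartheta\in\frac\lambda8\mathbb Z\cap[-2,2]$ that maximizes the average of $\xi(E_\vartheta)$ over the pairs.

Condition on the regressors and the types. Some grid value is within $\lambda/4$ of $r$ on the whole interval, and by (5) its average has mean at least $c_0$. If $\vartheta$ is farther than $\lambda$ from some value of $r$ on the interval, the last bracket is never zero, and the mean is $o(1)$. Apply Hoeffding's inequality and a union bound over the grid, in the two intervals containing $X$ and $X'$. This gives $e(\widehat r)\le2\lambda$ with probability $1-o(1)$, uniformly in $r$ and $P_\xi$, which is the first assertion.

*Step 2: a prior.* Divide $[0,1)$ into dyadic *cells* of length $v_2\asymp1/m$, and into dyadic *fine intervals* of length $v_3\asymp(n^\eta/\omega)^\alpha$. Put $\tau=v_3^\beta/4$. By (4), $\tau=O(\lambda)=o(\delta)$. Choose $t\in\lambda\mathbb Z$ with $c'\delta\le t\le2c'\delta$, for a small constant $c'$.

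Let $r=tB+\tau U$. Here $B$ is an independent fair bit on each cell, and $U$ is an independent variable with density $\kappa$ on each fine interval. Then $r\in\mathcal H$. Let the signs $\xi_j$ be independent and fair.

Let $I$ be the cell containing $X$. Call an observation *crowded* if its fine interval contains another observation, and *isolated* otherwise. Reveal all bits except that of $I$, and reveal the values of $U$ at the crowded observations. After subtracting the known terms, the statistician sees

$$W_i+tB_I\mathbb 1_I(X_i),$$

where $W_i=\varepsilon_i$ for crowded observations and $W_i=\varepsilon_i+\tau U(X_i)$ for isolated ones.

*Step 3: the pattern is of no use.* Taylor's formula and the vanishing moments of $\chi$ give

$$\mathrm{TV}(P_\xi*\kappa_\tau,P_0*\kappa_\tau)\le C(\omega\tau)^{-M}=o(1/n).$$

So at a total variation cost $o(1)$, the isolated $W_i$ may be taken independent of everything else, with law $P_0*\kappa_\tau$.

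Each bin has probability $\pi g(0)/(\omega K)$, whatever $\xi$ is. Consider the event that a crowded observation in $I$ has its error in the same bin as another crowded observation. These two observations either share a fine interval, or each has its own companion. The event therefore has probability at most

$$Cn^2v_2\big(v_3+(nv_3)^2\big)\frac{\pi^2}{\omega K}\le C\,\frac{(n^2\pi v_3)^2}{m\,\omega K}\le Cn^{-\eta}.$$

Here we used (4) and $n^2\pi v_3\asymp m\,n^{(2\alpha+3)\eta}$, which follows from (3).

Condition on the regressors and on the bin, if any, of each crowded error. Outside this event, a sign used by a crowded observation in $I$ is used by no other crowded observation. Averaging over that sign makes the error uniform in its bin, as it is under $P_0$. Hence, at a further cost $o(1)$, the $W_i$ with $X_i\in I$ are independent of each other and of the rest, given the regressors. Their laws are $P_0$ or $P_0*\kappa_\tau$.

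*Step 4: the bit cannot be recovered.* Since $t\in\lambda\mathbb Z$ and $\sqrt g$ is Lipschitz, the squared Hellinger distance between $P_0$ and its translate by $t$ is at most $Ct^2$. Convolution does not increase it. So the laws of the data for the two values of $B_I$ are at total variation distance at most $C\sqrt{nv_2}\,t+o(1)$. This is at most $1/10$ if $c'$ is small, and then every test of $B_I$ errs with probability at least $9/20$.

If $X'\notin I$ and $e(\widehat r)<t/4$, the estimator determines $B_I$, because $\tau=o(t)$. Thus $\mathbb P(e(\widehat r)\ge t/4)\ge9/20-o(1)$ under the prior. Restricting the prior to $\mathcal E_n$ costs $o(1)$, and the second assertion follows. ∎

## 6 Appendix

**Proof of Lemma 3.1** (i) On each dyadic interval of length $v$, independently, toss a fair coin and let $r$ be a rescaled copy of $t+V$ or of $V'$. Then $|r|\le43w$ and $86w\le v^\beta$, so $r\in\mathcal H$. With a Poisson$(N)$ sample, the intervals carry independent data, with rescaled law $L(P,t+V)$ or $L(P,V')$.

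Reveal $r$ outside the interval containing $X$. Every guess of the coin of that interval still errs with probability at least $2/5$. If $X'$ lies in another interval and $e(\widehat r)\le w$, then $\widehat r(X)-\widehat r(X')+r(X')$ is within $4w$ of $t$ or of $0$, according to the coin, and so determines it. Thus every estimator based on $n_0$ observations has, under this prior,

$$\mathbb P(e(\widehat r)>w)\ge\tfrac25-v-e^{-cN}>\tfrac14 .$$

At $v_-$ the point set is empty with probability at least $9/10$, so every $t$ is invisible.

(ii) By (2), $t$ is invisible if and only if $-t$ is, so let $t\ge10w$. By (H3), $P$ gives mass at least $1/2$ to $[-2^{1/p},2^{1/p}]$. Hence $P((y-4w,y])\ge cw$ for some $y$.

Count the responses not exceeding $y+3w$. Given the random function, this count is Poisson with variance at most $k$. Its mean is at least $kP((-\infty,y])$ under $V'$, and at most $kP((-\infty,y-4w])$ under $t+V$. By Chebyshev's inequality, the midpoint test has both errors at most $C/(kw^2)$. For large $C_1$ this is at most $1/4$, so the total variation distance is at least $1/2$. ∎

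**Proof of Lemma 3.2** Let $J=\lceil3\log_2n\rceil$, and define $h$ by $C_2h^bJ^\beta=w$, with $C_2$ large. Then $h^D\asymp v/\log n$. Take a maximal family $(z_j)$ with mutual distances above $2h$, and let $F_j$ be its Voronoi cells, with ties broken by index. We have $B(z_j,h)\subset F_j\subset B(z_j,2h)$. This gives (i) and, by (H1), the bounds on $m$ and $\mu(F_j)$.

Fix $B=B(z_j,h)$, and let $\mu_B$ be $\mu$ conditioned on $B$. By (H1), $B$ is covered by $C(h/h')^D$ balls of any radius $h'\le h$. So for $0\le l\le J$ there is a partition $\mathcal A_l$ of $B$ into at most $1+2^l/J$ sets of diameter at most $Ch(J2^{-l})^{1/D}$.

We build measures called *packets*. A packet of level $l$ has mass $2^{-l}/8$ and a marked point. For $A\in\mathcal A_J$, split the restriction of $\mu_B$ to $A$ into as many proportional copies of mass $2^{-J}/8$ as possible, each marked by a point of $A$. To pass from level $l+1$ to level $l$, pair packets whose marks lie in the same set of $\mathcal A_l$. Add the two measures and keep one mark. At most one packet per set is left over, so the total mass discarded is at most

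$$\frac18\sum_{l=0}^J2^{-l}\Big(1+\frac{2^l}J\Big)\le\frac12 .$$

Hence a packet of level $0$ exists. Its constituents form a complete binary tree, whose leaves $\mu_I$ we index by the dyadic intervals of length $2^{-J}$. We have $\sum_I\mu_I\le\mu_B$. By summing a geometric series, each packet of level $l$ is carried by a set of diameter at most $Ch(J2^{-l})^{1/D}$.

Split the Poisson sample at random into $\ell$ independent Poisson samples. Assign an observation $X_i\in B$ to the leaf $I$ with probability $(d\mu_I/d\mu_B)(X_i)$, and give it a uniform position $T_i\in I$. Discard it if it is not assigned. The $T_i$ form a homogeneous Poisson process of intensity

$$\frac{n\mu(B)}{16\ell}\ge \frac{cnv}{\ell\log n}\ge k .$$

Thin it to intensity $k$ and add an independent copy of $G$ to the responses. This defines the sets $Z_{ji}$. They are independent because the balls are disjoint.

Let the $X_I$ be independent with laws proportional to $\mu_I$, and put $V_j=r(X_I)-\vartheta_j(r)$ on $I$. By (i) and the diameter bound, $V_j\in\mathcal U(w)$ if $C_2$ is large. Given positions in distinct leaves, the responses have the same law as under $L(P,\vartheta_j(r)+V_j+G)$. Two positions share a leaf with probability at most $k^22^{-J}\le1/n$. ∎

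**Proof of Lemma 3.3** Fix an integer $M>\alpha$. Cover $[-n^{2/p},n^{2/p}]$ by at most $C\Delta^{-1}\log n$ disjoint intervals $I$, with left endpoints $y_I$, such that $|I|\le\Delta(1+|y|)$ for $y\in I$. A law in $\mathcal P_p$ has mass at most $n^{-2}$ outside them. Classify $P$ by the numbers

$$\int_I\Big(\frac{y-y_I}{|I|}\Big)^i\,dP(y),\qquad 0\le i<M,$$

rounded to multiples of $n^{-4}$. This gives the stated number of classes.

Let $P,Q$ be in the same class. If $|I|\le s$, expand $y\mapsto\kappa_s(\cdot-y)$ about $y_I$ in $L^1$. This gives

$$\|(P-Q)|_I*\kappa_s\|_1\le Cn^{-4}+C(P+Q)(I)\,(|I|/s)^M .$$

If $|I|>s$, the left side is at most $(P+Q)(I)$. Summing over $I$,

$$\mathrm{TV}(P*\kappa_s,Q*\kappa_s)\le Cn^{-2}+C\int\min\Big\{1,\frac{\Delta(1+|y|)}s\Big\}^M d(P+Q)(y).$$

For $x>0$,

$$\mathbb E\min(1,x/S)^M=\int_0^1Mu^{M-1}\,\mathbb P(S<x/u)\,du\le C\min\{1,(x/\sigma)^\alpha\}\le C(x/\sigma)^q .$$

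It remains to use $\int(1+|y|)^q\,d(P+Q)\le C$. ∎

**Proof of Corollary 3.4** Apply Lemma 3.3 with $\Delta=v(\log n)^{-3/q}$, and let $\mathcal Q$ contain one law from each class. Let $I_i$ be the largest dyadic interval containing $T_i$ and no other point. Put $S_i=\frac12(1-2^{-\beta})w|I_i|^\beta$.

Condition on the positions and on all the $U_I$ except the $U_{I_i}$. The responses are then independent translates of $P*\kappa_{S_i}$. The same holds for $Q_0$, with the same translations.

For a point added to the Poisson process, $\mathbb P(|I_i|<x)\le2kx$ when $x\le1$. Since $k>1/20$, the bound $20kx$ holds for all $x>0$. Hence $\mathbb P(S_i<s)\le CNs^\alpha$. Mecke's formula and Lemma 3.3 give

$$\mathrm{TV}\big(L(P,G),L(Q_0,G)\big)\le C\,Nv\,(vN^\beta)^q(\log n)^{-3}+C/n .$$

For $v\le v_+$,

$$Nv\,(vN^\beta)^q\le CN^{\frac{2\alpha-q(\alpha^2-\alpha-2)}{\alpha(\alpha+2)}}\le C$$

by (1). So the distance is at most $\gamma/2$. ∎

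**Proof of Theorem 3** The assumption is $q(1-3\beta)>2\beta$. Fix $\eta>0$ with $q(1-3\beta-4\eta)\ge2\beta+4\eta$, and put $\Delta=n^{-(1-2\beta-3\eta)}$. We build a list of functions from the first $n'=\lfloor n/2\rfloor$ observations, and select from it with the others.

*Perturbation.* For each dyadic $h\in[n^{-3/D},n^{-1/D}]$, take a maximal $h$-separated set $\mathcal Z_h$. With independent $U_{h,z}$ of density $\kappa$, put

$$G(x)=n^{-\eta}\sum_h h^b\sum_{z\in\mathcal Z_h}U_{h,z}\min\{1,(2-d(x,z)/h)_+\}.$$

By (H1), the bumps of each level have bounded overlap. Since $b\le1$ and there are $O(\log n)$ levels, we get $G\in\mathcal H$ and $|G|\le Cn^{-\beta-\eta}$.

Let $h_i$ be the largest dyadic number not exceeding $n^{-1/D}$ or a quarter of the distance from $X_i$ to its nearest neighbour. Then $\mathbb P(h_i<h)\le Cnh^D$. In particular, all $h_i\ge n^{-3/D}$ with probability $1-O(1/n)$.

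On this event, for each $i$ some bump of level $h_i$ equals $1$ at $X_i$ and vanishes at the other regressors. Condition on the regressors and on the coefficients of all remaining bumps. The variables $Y_i+G(X_i)$ are then independent translates of $P*\kappa_{S_i}$, with $S_i=n^{-\eta}h_i^b$. Lemma 3.3 applies with $\sigma=cn^{-\beta-\eta}$.

*The list.* In each class of Lemma 3.3, choose a law $Q$ and an estimator for $Q$ whose guarantee is within $1/n$ of the infimum of $R^\mu_{n'}$ over the class. Take $Q$ from the class of $P$. By maximal coupling of each coordinate, there is a sample $(X_i,Y_i^*)$ with error law $Q$ and regression function $r+G^*\in2\mathcal H$, where $G^*$ is distributed as $G$. On the above event, the expected number of $i$ with $Y_i^*\ne Y_i+G(X_i)$ is at most

$$Cn(\Delta/\sigma)^q+C/n\le Cn^{-\eta}/\Delta .$$

So there are at most $1/\Delta$ such indices, with probability $1-o(1)$.

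For a large constant $A$, all $|Y^*_i|\le n^A-1$ with probability $1-o(1)$. Also, their conditional densities have derivatives of $L^1$ norm at most $n^A$. Round each $Y_i^*$ down to $n^{-A-2}\mathbb Z$ and add an independent uniform variable on $[0,n^{-A-2})$. This changes the joint law by $O(1/n)$, so the estimator for $Q$ can be run from the rounded values.

Now round the observed $Y_i+G(X_i)$. Replace at most $1/\Delta$ of them by grid values in $[-n^A,n^A]$, in all possible ways. Run the estimator of every class on each resulting sample, with common auxiliary randomness. Replace each output by a nearest element, for $\|\cdot\|_*$, of a finite $1/n$-net contained in $\mathcal H$.

The resulting list $\mathcal L\subset\mathcal H$ has $\log|\mathcal L|\le C\Delta^{-1}\log^2n$. With probability at least $3/4-o(1)$, it contains some $f_0$ with

$$\delta_0:=\|f_0-r\|_*\le2R^\mu_{n'}(P)+Cn^{-\beta-\eta}.$$

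*Selection.* For $f,f'\in\mathcal L$, let $a$ be a $\mu$-median of $f'-f$. Let $\zeta=\mathrm{sign}(f'-f-a)$, with a value in $[-1,1]$ on the tie set chosen so that $\int\zeta\,d\mu=0$. Let $\Sigma(f,f')$ be the average of $\zeta(X_i)\arctan(Y_i-f(X_i))$ over the remaining observations. We take for $\widehat r$ a minimizer of $\max_{f'}\Sigma(f,f')$.

By (H3), $H(t)=\mathbb E\arctan(\varepsilon+t)$ satisfies $c\le H'\le1$ on $[-4,4]$. Choose $|a_0|\le2$ with $\int|f_0-r-a_0|\,d\mu=\delta_0$. Since $\zeta$ has mean zero, conditionally on the list we have $\mathbb E\,\Sigma(f_0,f')\le\delta_0$ and

$$\mathbb E\,\Sigma(f,f_0)\ge\int\zeta\,\big(H(f_0-f-a_0)-H(a-a_0)\big)\,d\mu-\delta_0\ge c\|f-f_0\|_*-\delta_0 .$$

By Hoeffding's inequality, all the $\Sigma(f,f')$ are within $C\log n/\sqrt{n\Delta}\le n^{-\beta-\eta}$ of their means, with probability $1-o(1)$. Hence $\|\widehat r-f_0\|_*\le C(\delta_0+n^{-\beta-\eta})$, and the theorem follows. ∎
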